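# Spectral Radius versus Norm for Overrelaxation with Variable Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For red-black ordered positive definite systems, optimum successive overrelaxation (SOR) has the least worst-case spectral radius of all cycles of $m$ relaxation sweeps, but its norm is large. The cyclic Chebyshev method has a small norm and up to twice that spectral radius. We determine the trade-off between them when all relaxation factors are at least one and the Jacobi spectral radius is bounded by a given $\sigma\in[1/2,1)$. The least possible worst-case norm exceeds the optimum spectral radius by a power of $\min\{m,(1-\sigma)^{-1/2}\}$, and we find the exponent exactly. The bounds agree up to constants when $m\sqrt{1-\sigma}$ is bounded. In that range, factors confined to $[0,2]$ and unrestricted real factors (with $m$ odd) each give a different answer.

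## 1 Introduction

Let

$$Au=b,\qquad A=\begin{bmatrix}D_1&H\\ H^T&D_2\end{bmatrix},\tag{1}$$

where $A$ is real and positive definite and $D_1,D_2$ are diagonal. Put $D=\operatorname{diag}(D_1,D_2)$. We suppose that the eigenvalues of the Jacobi matrix $G=I-D^{-1}A$ lie in $[-\sigma,\sigma]$, where $1/2\le\sigma<1$.

A *cycle* consists of $n=2m$ half-sweeps which relax the two groups of equations alternately, with factors $\omega_1,\dots,\omega_n$. It is the compressed form, in the sense of Golub and Varga [4], of the second-degree method

$$u^{(j)}=\omega_j\bigl(Gu^{(j-1)}+D^{-1}b\bigr)+(1-\omega_j)u^{(j-2)}.\tag{2}$$

Let $S$ be the spectral radius of the iteration matrix of the cycle, and let $\mathcal N$ be its norm with respect to $\|D^{1/2}u\|_2$. Both are taken in the worst case over all systems (1) with the given $\sigma$. We write

$$\cosh t=1/\sigma,\qquad r=e^{-2t}=\omega_b-1,\qquad v=nt,\qquad L=\min\{n,1/t\},$$

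where $\omega_b=2/(1+\sqrt{1-\sigma^2})$. Thus $r^m=e^{-v}$, and $1/t$ is comparable to the square root of the condition number $(1+\sigma)/(1-\sigma)$.

Young, Wheeler and Downing [14] showed that $S\ge r^m$ for every cycle (see also Young [11]). SOR attains this bound, but its norm is of order $mr^m$. The cyclic Chebyshev method [4] has a norm of order $r^m$, but its spectral radius is $1/\cosh v=2r^m/(1+r^{2m})$. Norms of these and other particular cycles are computed in [4], [9], [11] and [12]. Minimization of the norm over fixed factors is studied in [3], [5] and [6].

Young and Kincaid [13, Section 5] point out, as something of a surprise, that replacing the first factor of SOR by one improves the error bound while worsening the spectral radius. We ask how far any choice of factors can remove this conflict. We know of no earlier result on the least norm compatible with a spectral radius strictly between those of SOR and the cyclic Chebyshev method.

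For $0\le\varphi\le1$, let $S_\varphi$ be the root in $(0,1)$ of

$$\frac{1+\cos(\pi\varphi/2)}{S_\varphi}+\bigl(1-\cos(\pi\varphi/2)\bigr)S_\varphi=2\cosh v.\tag{3}$$

It decreases from $S_0=1/\cosh v$ to $S_1=r^m$, and

$$\frac{1+\cos(\pi\varphi/2)}{1+r^{2m}}\,r^m\le S_\varphi\le\bigl(1+\cos(\pi\varphi/2)\bigr)r^m.\tag{4}$$

We show that, for fixed $0<\varphi<1$, the least norm of a cycle with all $\omega_j\ge1$ and $S\le S_\varphi$ is $L^{\varphi+o(1)}r^m$ as $L\to\infty$. For long cycles, a spectral radius of $sr^m$ with $1<s<2$ therefore corresponds to the exponent $(2/\pi)\arccos(s-1)$. The lower bound is proved in Section 3, and the cycles are constructed in Section 4. Section 5 treats other ranges of factors.

## 2 Convergence Analysis

By the singular value decomposition of $D_1^{-1/2}HD_2^{-1/2}$, the scaled iteration matrix splits orthogonally into blocks

$$M(\mu)=W_n\cdots W_1,\qquad W_j=\begin{bmatrix}\omega_j\mu&1-\omega_j\\1&0\end{bmatrix},\qquad|\mu|\le\sigma,$$

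and possibly some diagonal entries of $M(0)$. The diagonal entries of $M$ are even polynomials and the other two entries are odd. Hence $S$ and $\mathcal N$ are the maxima over $[-\sigma,\sigma]$ of the spectral radius and the spectral norm of $M(\mu)$. These are the *virtual* quantities of [11].

If (2) is started with $u^{(-1)}=u^{(0)}$, its error polynomials $P_n,P_{n-1}$ are the row sums of $M$. By parity, $\mathcal N$ is within a factor $\sqrt2$ of the larger of their maximum moduli on $[-\sigma,\sigma]$. Our results therefore also apply to the measure used in [13], taken over two consecutive steps.

Let $\delta=\det M=\prod(\omega_j-1)$. Since $M(1)$ fixes $(1,1)^T$, we have $\operatorname{tr}M(1)=1+\delta$.

We use three classical facts about real polynomials (see [8]). Here $T_n,U_n$ denote the Chebyshev polynomials.

* *Chebyshev's inequality.* If $\deg f\le n$ and $|f|\le c$ on $[-\sigma,\sigma]$, then $|f(x)|\le cT_n(x/\sigma)$ for $x\ge\sigma$.
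* *The Bernstein–Szegő inequality.* Under the same hypothesis, $(\sigma^2-y^2)f'(y)^2\le n^2(c^2-f(y)^2)$ for $|y|\le\sigma$.
* *The Hermite–Biehler theorem.* Let $\deg g<\deg f=n$. Then $f+ig$ has no zero with $\operatorname{Im}\mu\ge0$ if and only if $f$ has $n$ simple real zeros and $g/f$ has a positive residue at each. The zeros of $f$ and $g$ then interlace strictly.

Chebyshev's inequality, applied to $\frac12(1,1)M(1,1)^T$, shows that every cycle satisfies

$$\mathcal N\ge1/\cosh v\ge r^m.\tag{5}$$

Call a pair of real polynomials $(p,q)$ **admissible** if:

* $p$ is even of degree $n$, and $q$ is odd of degree $n-1$;
* $p$ has $n$ simple zeros $y_j$ in $(-1,1)$, and $q/p$ has a positive residue at each;
* $p(1)\ge1$, and $p^2+q^2\ge1$ on the real line.

For such a pair, put

$$\ell=\lim_{\mu\to\infty}\frac{\mu q(\mu)}{p(\mu)},\qquad\Gamma=\sum_j\frac1{|p'(y_j)|}.$$

The number $\ell$ is the sum of the residues, and $|q(y_j)|\ge1$. So if $|p|\le c$ on $[-\sigma,\sigma]$, then

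$$\ell\ge\Gamma\ge\frac1{nc}\sum_j\sqrt{(\sigma^2-y_j^2)_+}.\tag{6}$$

The next lemma is a form of the standard band structure of periodic Jacobi matrices [10].

**Lemma 1.** *If all $\omega_j>1$, then*

$$p=\frac{M_{11}+M_{22}}{2\sqrt\delta},\qquad q=\frac{M_{21}-M_{12}}{2\sqrt\delta}\tag{7}$$

*form an admissible pair. Moreover, $1/\omega_j\ge\Gamma^2/4$ and $1-1/\omega_j\ge\Gamma^2/4$ for every $j$.*

**Proof.** For $\operatorname{Im}\mu\ge0$, the Möbius map $z\mapsto\omega_j\mu-(\omega_j-1)/z$ of $W_j$ takes the upper half-plane into itself. So the map of $M$ cannot take $i$ to $-i$, which says that $p+iq\ne0$. Thus the Hermite–Biehler theorem applies.

For $\mu\ge1$, the matrix of $W_j$ in the basis $(1,1)^T,(1,0)^T$ is nonnegative with positive diagonal. Hence $p>0$ there, and by parity its zeros lie in $(-1,1)$. Also $p(1)=(1+\delta)/(2\sqrt\delta)\ge1$, and

$$4\delta(p^2+q^2-1)=(M_{11}-M_{22})^2+(M_{12}+M_{21})^2.$$

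This proves admissibility.

At a zero $y_j$ we have $-M_{12}M_{21}=\delta+M_{11}^2\ge\delta$. The residues of $M_{21}/\operatorname{tr}M$ and $-M_{12}/\operatorname{tr}M$ at $y_j$ therefore have a product of at least $1/(4p'(y_j)^2)$. Their sum is positive, so both are positive. Comparison of leading coefficients shows that their totals over all zeros are $1/\omega_n$ and $1-1/\omega_1$. The Cauchy–Schwarz inequality gives $(1-1/\omega_1)/\omega_n\ge\Gamma^2/4$. A cyclic shift of the factors leaves $p$ unchanged, and the last assertion follows. ∎

If all $\omega_j>1$ and $c'=\max\{1,\max_{|\mu|\le\sigma}|p|\}$, the characteristic equation of $M$ gives

$$S=\sqrt\delta\,\bigl(c'+\sqrt{c'^2-1}\bigr).\tag{8}$$

Writing $c'=1/\cos\psi'$ with $0\le\psi'<\pi/2$, and using $2p(1)=\delta^{-1/2}+\delta^{1/2}$, we obtain

$$\frac{1+\sin\psi'}S+(1-\sin\psi')S=\frac{2p(1)}{c'}.\tag{9}$$

## 3 Basic Theorem

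**Theorem 1.** *Let $0<\varphi<1$, $m\ge1$ and $1/2\le\sigma<1$.*

*(a) Every cycle with all $\omega_j\ge1$ and $S\le S_\varphi$ satisfies $\mathcal N\ge C^{-1}L^\varphi r^m$.*

*(b) There is a cycle with all $1<\omega_j\le C$, $S=S_\varphi$ and $\mathcal N\le Cm^\varphi r^m$.*

*(c) For each $\eta>0$ there is a cycle with all $1<\omega_j\le C$, $S\le S_\varphi$ and $\mathcal N\le CL^{\varphi+\eta}r^m$.*

*The constant $C$ depends only on $\varphi$ and, in (c), on $\eta$.*

Throughout the proof, $C$ denotes constants of this kind, and

$$\psi=(1-\varphi)\pi/2,\qquad c=1/\cos\psi.$$

**Proof of (a).** If $\delta=0$, then $S=\max|\operatorname{tr}M|\ge1/\cosh v>S_\varphi$. So all $\omega_j>1$, and we define $p,q$ by (7).

The right side of (9) is at most $2\cosh v$ by Chebyshev's inequality. For $S<1$, the left side decreases with $S$ and increases with $\psi'$. Comparison with (3) gives $\psi'\le\psi$, that is,

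$$|p|\le c\quad\text{on }[-\sigma,\sigma].$$

Let $\xi_1<\dots<\xi_{n-1}$ be the zeros of $q$. At the points $-1,\xi_1,\dots,\xi_{n-1},1$, the polynomial $p$ alternates in sign and has modulus at least one. Lagrange interpolation at these points gives the first of the inequalities

$$T_n(x)\le p(x)\le cT_n(x/\sigma),\qquad x\ge1.\tag{10}$$

It also follows that $E=\{y:|p(y)|<1\}$ consists of $n$ intervals $(\alpha_j,\beta_j)\subset(-1,1)$. Each is mapped monotonically onto $(-1,1)$ by $p$, and $\beta_j\le\xi_j\le\alpha_{j+1}$.

We need to know that enough of these intervals lie near $1$ at every scale.

**Lemma 2.** *Let $|\zeta|<1$, and let $y_1,\dots,y_n$ be the zeros of $p-\zeta$. If $1/L\le\varepsilon\le1/2$, then*

$$\sum_j\frac{\sqrt{(\sigma^2-y_j^2)_+}}{1+\varepsilon^2/2-y_j}\ge\frac{2n}\pi\Bigl(\log\frac1\varepsilon-C\Bigr).$$

**Proof.** Put $d_j=\sqrt{2(1-y_j)}\le2$, and let

$$F(s)=\log\bigl(p(1+s^2/2)-\zeta\bigr)=\text{const}+\sum_j\log(s^2+d_j^2).$$

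Write $1+s^2/2=\cosh g(s)$, so that $g'(s)=(1+s^2/4)^{-1/2}$. We have $\cosh g\cosh t\le\cosh(g+t)$, $t\le\varepsilon$ and $n\varepsilon\ge1$. Hence (10) gives

$$|F(s)-ng(s)|\le Cn\varepsilon,\qquad\varepsilon\le s\le1.$$

Since $\log(1+3a)\ge a$ on $[0,1]$, it follows that

$$\sum_j\frac{\varepsilon}{d_j^2+\varepsilon^2}\le\frac{F(2\varepsilon)-F(\varepsilon)}\varepsilon\le Cn.\tag{11}$$

Integration by parts, applied to $F-ng$, yields

$$n\log\frac1\varepsilon-Cn\le\int_\varepsilon^1\frac{F'(s)}s\,ds=\sum_j\int_\varepsilon^1\frac{2\,ds}{s^2+d_j^2}\le\pi\sum_j\frac{d_j+\varepsilon}{d_j^2+\varepsilon^2},\tag{12}$$

because each of the last integrals is at most $\pi/\max\{d_j,\varepsilon\}$. Finally,

$$\sqrt{(\sigma^2-y_j^2)_+}\ge\sqrt{1-y_j^2}-\sqrt{1-\sigma^2}\ge d_j-d_j^3/4-\varepsilon.$$

We divide this by $(d_j^2+\varepsilon^2)/2$, sum, and apply (11) and (12). ∎

We return to the proof of (a). By (5), we may assume that $L$ exceeds any given constant. Lemma 2, with $\zeta=0$ and a sufficiently small fixed $\varepsilon$, then combines with (6) to give $\ell\ge C^{-1}$.

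Now take $\varepsilon=1/L$ and $x=1+\varepsilon^2/2$. On each interval of $E$ we substitute $\zeta=p(y)$. The Bernstein–Szegő inequality and Lemma 2 give

$$\int_E\frac{dy}{x-y}\ge\frac2\pi(\log L-C)\int_{-1}^1\frac{d\zeta}{\sqrt{c^2-\zeta^2}}=2\varphi(\log L-C).$$

The zeros of $p^2-1$, with multiplicity, are the $\alpha_j$ and $\beta_j$. Since $x-\xi_j\ge x-\alpha_{j+1}$, we have

$$\frac{q(x)^2}{p(x)^2-1}\ge\frac{\ell^2}{(x-\alpha_1)^2}\prod_{j=1}^n\frac{x-\alpha_j}{x-\beta_j}=\frac{\ell^2}{(x-\alpha_1)^2}\exp\int_E\frac{dy}{x-y}\ge C^{-1}L^{2\varphi}.$$

By (10) and $n\varepsilon\ge1$, we have $p(x)^2\ge2$. The function $q/p$ has positive residues, so it is positive and decreasing on $[1,\infty)$. Therefore

$$q(1)/p(1)\ge q(x)/p(x)\ge C^{-1}L^\varphi.$$

Now $\sqrt\delta\,p(1)\ge1/2$, while $|\sqrt\delta\,q|\le\mathcal N$ on $[-\sigma,\sigma]$. Chebyshev's inequality gives $\mathcal N\cosh v\ge C^{-1}L^\varphi$, which proves (a). ∎

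## 4 Determination of the Relaxation Factors

We first recover a cycle from an admissible pair. Completing a pair to a unimodular matrix by spectral factorization is a familiar device of inverse spectral theory (compare [2]).

**Lemma 3.** *Let $(p,q)$ be admissible, and define $\Lambda\ge1$ by $\Lambda+1/\Lambda=2p(1)$. There is a cycle with $1<\omega_j\le4/\Gamma^2$, $\delta=\Lambda^{-2}$ and $\operatorname{tr}M=2p/\Lambda$ such that, for real $\mu$,*

$$\|M(\mu)\|\le\frac{8\ell}{\Gamma^2\Lambda}\,|p(\mu)+iq(\mu)|.$$

**Proof.** The polynomial $p^2+q^2-1$ is even and nonnegative. Form the polynomial with the leading coefficient of $p$ whose zeros are the zeros of $p^2+q^2-1$ in the open upper half-plane, together with its real zeros at half their multiplicity. This set is symmetric about the imaginary axis. The polynomial is therefore $\tilde p+i\tilde q$, with $\tilde p$ real and even, $\tilde q$ real and odd, and $\tilde p^2+\tilde q^2=p^2+q^2-1$. Put

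$$Y=\begin{bmatrix}p+\tilde p&\tilde q-q\\ \tilde q+q&p-\tilde p\end{bmatrix}.$$

Then $\det Y=1$, $\operatorname{tr}Y=2p$, and $\|Y\|\le2|p+iq|$ on the real line.

By the maximum principle, $|\tilde p+i\tilde q|<|p+iq|$ for $\operatorname{Im}\mu\ge0$. So $Y_{11}+iY_{21}$ has no zero there, and the zeros of $Y_{11}$ and $Y_{21}$ interlace. Let $F_n,F_{n-1}$ be their monic multiples. By interlacing and parity, Euclid's algorithm gives monic polynomials with

$$F_j=\mu F_{j-1}-\gamma_jF_{j-2},\qquad\gamma_j>0\quad(2\le j\le n),\qquad F_1=\mu,\quad F_0=1.$$

Thus, for any $\gamma_1$, the first column of

$$Z=\begin{bmatrix}\mu&-\gamma_n\\1&0\end{bmatrix}\cdots\begin{bmatrix}\mu&-\gamma_1\\1&0\end{bmatrix}$$

is $(F_n,F_{n-1})^T$. Let $a>0$ be the leading coefficient of $Y_{11}$, and choose $\gamma_1>0$ so that $\det(aZ)=1$. After a constant diagonal similarity, $Y$ has the same first column and determinant as $aZ$. The second columns then agree too, because $F_n,F_{n-1}$ are coprime and the upper right entries have degree less than $n$.

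Consider the equations

$$\mu f_{j-1}=f_j+\gamma_jf_{j-2}\quad(1\le j\le n),\qquad(f_n,f_{n-1})=(\Lambda/a)(f_0,f_{-1}).\tag{13}$$

They form an eigenvalue problem in $\mu$ for an irreducible nonnegative matrix. Its eigenvalues are the points at which $\Lambda$ is an eigenvalue of $Y(\mu)$, that is, the roots of $p(\mu)=p(1)$. The largest real root is $1$. By the Perron–Frobenius theorem, (13) has a positive solution with $\mu=1$. Define

$$\omega_j=f_{j-1}/f_j=1+\gamma_jf_{j-2}/f_j>1.$$

The resulting cycle has $M=\operatorname{diag}(f_n,f_{n-1})^{-1}Z\operatorname{diag}(f_0,f_{-1})$. Hence

$$\Lambda M=\operatorname{diag}(1,d)^{-1}\,Y\operatorname{diag}(1,d)$$

for some $d>0$. The leading coefficients in $Y_{21}-Y_{12}=2q$ give

$$\ell=d/\omega_n+(1-1/\omega_1)/d.$$

Lemma 1 now gives $\omega_j\le4/\Gamma^2$ and $\max\{d,1/d\}\le4\ell/\Gamma^2$, and the norm bound follows. ∎

**Proof of Theorem 1(b).** Let

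$$f(w)=c\sinh\Bigl(\varphi\log\frac{1+w}{1-w}\Bigr)=\sum_{k\text{ odd}}a_kw^k.$$

Moving the contour in Cauchy's formula onto the cuts $\pm[1,\infty)$ gives

$$a_k=\frac{2c\sin\pi\varphi}\pi\int_0^1\cosh\Bigl(\varphi\log\frac{1+y}{1-y}\Bigr)y^{k-1}\,dy.$$

So the $a_k$ are positive and decreasing, and $a_k\le Ck^{\varphi-1}$. With $x=\mu/\sigma$, take

$$p=cT_n(x),\qquad q=\sum_{k\text{ odd},\,k<n}a_kT_{n-k}(x)+\frac{a_{n+1}}{\sin\psi}U_{n-1}(x).$$

For $x=\cos\theta$, $0<\theta<\pi$, and $w=e^{-i\theta}$, we have $q=h_1\sin n\theta+h_2\cos n\theta$, where

$$h_1+ih_2=if(w)+\Bigl[\frac{a_{n+1}}{\sin\psi\sin\theta}-i\sum_{k\text{ odd},\,k>n}a_kw^k\Bigr].$$

Here $if(w)=\cosh\lambda+i\tan\psi\sinh\lambda$ with $\lambda=\varphi\log\cot(\theta/2)$. This point lies in the convex region

$$\{h_1+ih_2:\ h_1>0,\ \ h_1^2-h_2^2\cot^2\psi\ge1\}.$$

By Abel summation, the tail of the series has modulus at most $a_{n+1}/\sin\theta$. So the bracket lies in the sector $|\arg z|\le\psi$, which is the recession cone of the region. Thus $h_1+ih_2$ lies in the region as well. It follows that

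$$p^2+q^2-1=(h_1^2-1)\sin^2n\theta+2h_1h_2\sin n\theta\cos n\theta+(\tan^2\psi+h_2^2)\cos^2n\theta\ge0,$$

since the determinant of this form is $(h_1^2-1)\tan^2\psi-h_2^2\ge0$.

For $|x|\ge1$ we have $p\ge1$. At the zeros of $p$ the values $q=h_1\sin n\theta$ alternate in sign, and the value at the largest zero is positive. So the pair is admissible.

Clearly $\ell\le C$, and $|q|\le Cn^\varphi$ on $[-\sigma,\sigma]$. At least half the zeros of $p$ have $|x|\le1/\sqrt2$, so $\Gamma\ge C^{-1}$ by (6). Since $\Lambda\ge p(1)=c\cosh v$, Lemma 3 gives a cycle with bounded factors and $\mathcal N\le Cm^\varphi r^m$. Because $p(1)>c$, (8) gives $S<1$, and then (9) gives $S=S_\varphi$. ∎

For longer cycles the growth of $q$ near the ends of the interval must be stopped. We do this by moving a geometric sequence of zeros of $p$ just outside $[-\sigma,\sigma]$. The products used resemble those of Newman [7].

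**Proof of Theorem 1(c).** Fix $\varphi<\varphi_1<\varphi_2<\min\{1,\varphi+\eta\}$. Put $\psi_i=(1-\varphi_i)\pi/2$ for $i=1,2$, and let $\psi_3=(\psi_1+\psi_2)/2$ and $c_1=1/\cos\psi_1$.

Let $\varepsilon=\varepsilon_0t$, where $\varepsilon_0$ is a small constant to be chosen. Note that $t<1.32$. The constants in Steps 1–3 do not depend on $\varepsilon_0$.

If $n\varepsilon<32\log(1/\varepsilon)$, then $n=O(L\log(2+L))$ and part (b) suffices. Otherwise $v\ge1/\varepsilon_0$ and $L=1/t$, and we can choose $J\ge1$ so that $\kappa=4^{-J}\varepsilon$ satisfies

$$8\log(1/\varepsilon)\le n\kappa<32\log(1/\varepsilon).$$

*Step 1: two products.* With $s_j=4^{-j}\varepsilon$ for $0\le j<J$, define

$$B(s)=\prod_j\frac{\sinh(s-s_j)}{\sinh(s+s_j)},\qquad R(s)=\prod_j\frac{\sinh(s-s_j/2)\sinh(s+s_j/2)}{\sinh^2(s+s_j)},$$

$$Q(s)=R(s)\,\frac{(1-e^{-2(s+\varepsilon)})^{1-\varphi_2}}{1-e^{-2(s+\kappa)}}.$$

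These are analytic functions of $z=e^{-2s}$ for $|z|\le e^\kappa$. On the imaginary axis, $|B|=1$ and $R/B>0$.

Let $\operatorname{Re}s\ge-\kappa/2$ and $|\operatorname{Im}s|\le\pi/2$, and put $\rho=\min\{|s|,1\}$.

* When $s_j/\rho$ is small, the $j$th factors of $B$ and $R$ are $1+O(s_j/\rho)$.
* When $\rho/s_j$ is small, they are $-1+O(\rho/s_j)$ and $-\frac14+O(\rho/s_j+s_j)$.

These errors form geometric series, and only boundedly many factors remain. Each of those is bounded above, and is bounded below at distance at least $s_j/8$ from its zeros. Hence $|R|\le C(\rho+\kappa)/(\rho+\varepsilon)$ and

$$|B|\le C,\qquad|Q|\le C(\rho+\varepsilon)^{-\varphi_2},$$

with matching lower bounds away from the zeros. In particular, with $I_j=[3s_j/4,5s_j/4]$:

* $|Q|\ge C^{-1}$ on the imaginary axis;
* $(-1)^jQ\ge C^{-1}$ on $I_j$;
* $|B|\ge C^{-1}$ for real $s\ge-\kappa/2$ outside the interiors of the $I_j$.

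*Step 2: polynomials.* Suppose $g=\sum g_kz^k$ is bounded by one in the unit disc. On $|z|=\varrho<1$, its difference from $\sum_{k<m}(1-\varrho^{2(m-k)})g_kz^k$ is $z^m$ times the Poisson integral of $e^{-im\theta}g(e^{i\theta})$. The error is thus at most $\varrho^m$ (Babenko [1]).

After rescaling, we apply this with $\varrho=e^{-\kappa/2}$, for which $\varrho^m\le\varepsilon^2$. We obtain real polynomials $B^*,Q^*$ in $z$, of degree less than $m$, which differ from $B,Q$ by $O(\varepsilon)$ for $\operatorname{Re}s\ge-\kappa/4$. Put $Q^\circ=(1-e^{-2(s+\kappa)})Q^*$. For $\mu=\sigma\cosh s$ and a large constant $K$, define

$$p=c_1\frac{e^{ns}B^*(s)+e^{-ns}B^*(-s)}2,\qquad q=K\,\frac{e^{ns}Q^\circ(s)-e^{-ns}Q^\circ(-s)}{2\sinh s}.$$

These are an even and an odd polynomial in $\mu$, of degrees at most $n$ and $n-1$.

*Step 3: admissibility.* First let $s=i\theta$ with $0<\theta<\pi$. The continuous phase $\Theta=n\theta+\arg B$ runs from $J\pi$ to $(n-J)\pi$. By Step 1,

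$$p=c_1\cos\Theta+O(\varepsilon),\qquad q=h\sin(\Theta+\chi),\qquad h\ge K/C,\quad|\chi|\le\psi_2+O(\varepsilon).$$

Take $K$ large and $\varepsilon_0$ small. Where $\Theta$ is within $\psi_3$ of a multiple of $\pi$, we have $|p|\ge1$. Elsewhere $|q|\ge1$, and $q$ has the sign of $\sin\Theta$. So as $\Theta$ crosses $[k\pi+\psi_3,(k+1)\pi-\psi_3]$, for $k=J,\dots,n-J-1$ in turn, $p$ has a zero at which $q$ has the sign $(-1)^k$.

Next let $0\le s\le\kappa/4$. Since $B(-s)=1/B(s)$, we have $|p|\ge c_1(1-O(\varepsilon))\ge1$.

Finally let $s\ge\kappa/4$, so that $e^{ns}\ge\varepsilon^{-2}$. The functions $e^{-ns}B^*(-s)$ and $e^{-ns}Q^*(-s)$ are polynomials in $z$. By the maximum principle on $|z|\le e^{-\kappa/2}$, both are $O(\varepsilon)$. Therefore

$$p=\tfrac12c_1e^{ns}\bigl(B+O(\varepsilon)\bigr),\tag{14}$$

and on $I_j$,

$$q=Ke^{ns}\,\frac{1-e^{-2(s+\kappa)}}{2\sinh s}\bigl(Q+O(\varepsilon)\bigr).$$

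Thus $|p|\ge1$ outside the $I_j$. On $I_j$ the polynomial $p$ changes sign and $(-1)^jq\ge1$.

By parity, $p^2+q^2\ge1$ on the whole real line. We have also found $n$ zeros of $p$ at which $q$ alternates in sign, with $q>0$ at the largest. They lie in $(-1,1)$ because $5\varepsilon/4<t$, and $p(1)\ge1$ by (14). The pair is admissible.

*Step 4: the bounds.* Letting $s\to\infty$ shows that $\ell\le C$. On $\pi/4\le\theta\le3\pi/4$ the argument of $B$ varies by $O(\varepsilon)$, so $p$ has at least $n/4$ zeros there. Hence $\Gamma\ge C^{-1}$ by (6).

For $\sin\theta\ge1/n$ we have $|q|\le C(1+n\kappa)\varepsilon^{-\varphi_2}$. Chebyshev's inequality extends this bound to all of $[-\sigma,\sigma]$, with a larger constant.

Since $B(t)=1+O(\varepsilon_0)$, (14) gives $\Lambda=c_1e^v(1+O(\varepsilon_0))$. By (8), the cycle of Lemma 3 satisfies

$$S\le\bigl(1+\sin\psi_1+O(\varepsilon_0)\bigr)r^m.$$

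We have $\psi_1<\psi$ and $r^m\le e^{-1/\varepsilon_0}$, so (4) gives $S\le S_\varphi$ once $\varepsilon_0$ is small. With $\varepsilon_0$ now fixed,

$$\mathcal N\le C\varepsilon^{-\varphi_2}\log(1/\varepsilon)\,r^m\le CL^{\varphi+\eta}r^m.$$

This proves (c), and with it Theorem 1. ∎

## 5 Special Cases

Suppose first that $\sigma$ is fixed and $m$ grows. The error bounds for both starting procedures of [13, Section 5] are then of order $mr^m$. (When all factors equal $\omega_b$, the maximum of $|P_n|$ is $r^m[1+n(1+\sqrt r)]$, attained at $-\sigma$. Formula (37) of [13] gives the value at $+\sigma$.)

Here $L$ is bounded. By Theorem 1(c) and (4), for every $\varepsilon>0$ and every $m$ there is a cycle with factors greater than one such that

$$S\le(1+\varepsilon)r^m,\qquad\mathcal N\le C(\varepsilon,\sigma)\,r^m.$$

So the factor $m$ can be removed at an arbitrarily small cost in spectral radius. By Theorem 1(a), for fixed $\varepsilon<1$ the constant must grow as a power of the condition number.

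Suppose next that $v$ stays bounded, as it does when the cycle is just long enough to reach a prescribed value of $r^m$. Then $L$ is comparable to $m$, and parts (a) and (b) of Theorem 1 agree up to constants. In this case the permitted range of the factors changes the answer.

**Theorem 2.** *Let $1/2\le\sigma<1$.*

*(i) If $v\le V$, all $\omega_j\in[0,2]$, and $S\le1/\cosh v-\eta$ with $\eta>0$, then $\mathcal N\ge m/C(V,\eta)$.*

*(ii) If $m$ is odd and $S^*>r^m$, there is a cycle with real factors for which $S\le S^*$ and $\mathcal N\le5r^{m/2}$.*

**Proof.** (i) Let $(a_{ij})$ be the matrix of $M$ in the basis $(1,1)^T/\sqrt2$, $(1,-1)^T/\sqrt2$. Relaxation with a factor in $[0,2]$ does not increase the energy, which in this basis is $(1-\mu)x_1^2+(1+\mu)x_2^2$. Hence $|a_{11}|\le1$ on $[-\sigma,\sigma]$, and $|a_{21}|\le\sqrt{1-\mu}$ on $[0,\sigma]$.

Interpolate $a_{11}$ at the points $\mu_k=\sigma\cos(k\pi/n)$, $0\le k\le n$. Since $a_{11}(1)=1$, we obtain

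$$\sum_k\pi_k|a_{11}(\mu_k)|\ge1/\cosh v.$$

The weights $\pi_k$ sum to one and are proportional to $1/(1-\mu_k)$, halved for $k=0,n$. Using $1-\mu_k\ge2\sigma k^2/n^2$ and comparing with the term $k=0$, we find

$$\sum_{k>K}\pi_k\le n^2(\cosh t-1)/K\le V^2/K.$$

Take $K=\lceil2V^2/\eta\rceil$. Then $|a_{11}(\mu_k)|\ge S+\eta/2$ for some $k\le K$. By (5) we may assume $n\ge2K$, so that $\mu_k\ge0$ and $|a_{21}(\mu_k)|\le C/n$.

The characteristic polynomial of $M(\mu_k)$ takes the value $-a_{12}a_{21}$ at $a_{11}$, and both its roots have modulus at most $S$. Therefore $|a_{12}a_{21}|\ge\eta^2/4$, and $\mathcal N\ge|a_{12}(\mu_k)|\ge n/C$.

(ii) Let $T=T_m(\mu/\sigma)$, which is odd, and put

$$Y=\begin{bmatrix}4T^2-1&-2T\\2T&-1\end{bmatrix}.$$

Then $\det Y=1$ and $\operatorname{tr}Y=2T_n(\mu/\sigma)$. The matrix $Y(1)$ has the simple eigenvalue $\Lambda=e^v$, with eigenvector $g=(e^{v/2},1)^T$. On $[-\sigma,\sigma]$, the matrix

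$$\Lambda^{-1}\operatorname{diag}(g)^{-1}\,Y\operatorname{diag}(g)\tag{15}$$

has spectral radius $r^m$ and norm at most $\sqrt{18}\,r^{m/2}$. It is enough to show that it is a limit of cycle matrices.

Perturb the first column of $Y$, keeping the parities and the degree bounds $n$ and $n-1$, so that Euclid's algorithm passes through every degree. This is a nonempty Zariski-open condition, so the perturbation can be arbitrarily small. Determine the second column from $\det Y=1$ and $\deg Y_{12}<n$. It varies continuously, since the entries of the first column are coprime. As in Lemma 3, the new $Y$ is diagonally similar to some $aZ$, now with nonzero real $\gamma_j$.

Take the solution $f_j$ of the recurrence in (13) that starts from an eigenvector of $Z(\mu)$. If some $f_j$ vanishes, so does the lower left entry of a cyclic shift of the product $Z$. That entry is a monic polynomial, so this happens for only finitely many $\mu$.

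Replacing $Y(\mu)$ by $Y(\mu_*\mu)$, with $\mu_*$ arbitrarily close to one, we may therefore assume that no $f_j$ vanishes at $\mu=1$. The factors $\omega_j=f_{j-1}/f_j$ then produce (15), with the perturbed $Y$, $\Lambda$ and $g$. ∎

To compare the three ranges, fix $v>0$ and $0<\varphi<1$, and let $m\to\infty$ through odd values, so that $\sigma\to1$. Theorems 1 and 2, together with (5) and the norm of SOR, give the following orders for the least norm of a cycle with $S\le S_\varphi$.

| Permitted factors | Order of the least norm |
|---|---|
| $0\le\omega_j\le2$ | $m$ |
| $\omega_j\ge1$ | $m^\varphi$ |
| all real $\omega_j$ | $1$ |

Thus, in this limit and within the classical range $[0,2]$, any fixed improvement on the spectral radius of the cyclic Chebyshev method forces a norm of the same order as that of SOR. The cycles of Theorem 1(b) do better by using some factors larger than two. The factors in Theorem 2(ii) come with no bound, and we make no claim about their numerical stability.
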